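# How Many Binary Splits Match an Optimal Multiway Partition? A Separation Between the Gini Index and Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nominal attribute can be divided into $L$ bins in a single step, or it can be split in two repeatedly. We ask how many leaves the recursive procedure needs before its impurity is as low as that of the optimal $L$-way partition. The number of classes, $k$, is fixed, and $N$ is the number of examples. For the Gini index we show that $L^{k-1}(\log N)^{O(1)}$ leaves suffice on every contingency table, whether each split is optimal or is chosen by the principal component heuristic of Coppersmith, Hong and Hosking. The exponent $k-1$ cannot be lowered for either rule.

Entropy behaves differently. With only four classes, optimal splits can need $2^{L/2}$ leaves, on tables with $\log N=O(L^3)$. However, a principal component rule applied to the square roots of the class probabilities matches the optimal $L$-way entropy with $L^{k-1}(\log N)^{O(1)}$ leaves on every table. Minimizing entropy exactly at each node can therefore require exponentially more leaves than using a heuristic.

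**Keywords:** binary decision tree, bisecting $k$-means, entropy, Gini index, impurity, optimal splitting

## 1. Introduction

Tree-growing programs usually avoid the search for an optimal multiway partition. They make a binary split and treat the two branches in the same way. Coppersmith, Hong and Hosking (1999) studied both kinds of partition for a nominal attribute. They gave a necessary condition for an $L$-way partition to be optimal, and a fast heuristic for binary splits. They closed by suggesting that recursion and pruning might make optimality at the individual nodes less important.

We consider the question behind that remark. If one attribute is split recursively, how large must the tree become before it is as good as the best $L$-way partition? We seek bounds that hold for every table, with no assumption about the distribution of the data.

Let $A$ be the set of attribute values. Each $\alpha\in A$ has a vector $\mathbf n^\alpha$ of $k$ nonnegative integer class frequencies, with sum $N^\alpha\ge1$, and a class probability vector $\mathbf p^\alpha=\mathbf n^\alpha/N^\alpha$. Values with equal probability vectors are merged. We assume that $N=\sum_\alpha N^\alpha\ge3$, and we write $d=k-1\ge1$. Constants in $O(\cdot)$ depend only on $k$.

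A set $B\subseteq A$ has weight $w(B)=\sum_{\alpha\in B}N^\alpha$ and centroid $\mathbf c(B)=\sum_{\alpha\in B}\mathbf n^\alpha/w(B)$. If $I$ is the frequency-weighted Gini index or entropy, the *excess* of $B$ is

$$e(B)=I\Big(\sum_{\alpha\in B}\mathbf n^\alpha\Big)-\sum_{\alpha\in B}I(\mathbf n^\alpha)=\sum_{\alpha\in B}N^\alpha D(\mathbf p^\alpha,\mathbf c(B)).$$

Here $D(\mathbf p,\mathbf q)$ is $|\mathbf p-\mathbf q|^2$ for the Gini index and $\sum_i p_i\log(p_i/q_i)$ for entropy. In both cases

$$\sum_{\alpha\in B}N^\alpha D(\mathbf p^\alpha,\mathbf q)=e(B)+w(B)\,D(\mathbf c(B),\mathbf q).\tag{1}$$

Thus any trial center $\mathbf q$ gives an upper bound on $e(B)$, and the excesses of disjoint subsets of $B$ sum to at most $e(B)$.

The excess of a partition is the sum of the excesses of its bins. It differs from the total impurity by a constant, and is the part of the impurity that further splitting could remove. Let $e_L$ be the least excess of a partition into at most $L$ bins.

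A *split* of $B$ into $B_1,B_2$, with weights $w_1,w_2$ and centroids $\mathbf c_1,\mathbf c_2$, has *gain*

$$\Gamma=e(B)-e(B_1)-e(B_2)=w_1D(\mathbf c_1,\mathbf c(B))+w_2D(\mathbf c_2,\mathbf c(B)).\tag{2}$$

The *optimal rule* chooses a split of largest gain. Such a split satisfies the *nearest centroid condition*: every value is strictly nearer, in the sense of $D$, to the centroid of its own bin than to the other centroid (Coppersmith et al., 1999, Theorem 1; see also Chou, 1991). The *PC rule* computes a leading unit eigenvector $\mathbf v$ of the weighted covariance matrix of the points of $B$. It then chooses the best split obtained by thresholding the scores $\mathbf v\cdot\mathbf p^\alpha$.

Applying a rule recursively gives the *full tree*, whose leaves are single values. A *pruned tree* is obtained by declaring some nodes to be leaves and deleting their descendants. Its excess is that of its leaf partition. *Best-first growth* always splits the leaf of largest gain, or else always the leaf of largest excess. Our results hold for either convention.

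Table 1 summarizes the results.

*Table 1.* Leaves needed to reach excess $e_L$, for fixed $k$.

| Impurity | Rule | Number of leaves |
|---|---|---|
| Gini | Optimal or PC | At most $L^{k-1}(\log N)^{O(1)}$ on every table |
| Gini | Optimal or PC | $\Omega(L^{k-1})$ on some tables with $N=L^{O(1)}$ |
| Entropy | Optimal | $2^{L/2}$ on some tables with $k=4$, $L$ even, $\log N=O(L^3)$ |
| Entropy | PC on square roots | At most $L^{k-1}(\log N)^{O(1)}$ on every table |
| Entropy | PC | $\Omega(N^{1/4})$ on some tables with $k=3$, $L=2$ |

Section 2 proves the upper bound for the Gini index. Section 3 discusses earlier work and shows that the exponent is sharp. Section 4 gives the lower bound for entropy, and Section 5 a rule that avoids it. Section 6 contains an example concerning the unmodified PC rule, and Section 7 concludes.

## 2. A sufficient number of leaves for the Gini index

In this section $D$ is squared distance. We use only that the points lie in a $d$-dimensional Euclidean space, that their weights are positive integers with sum $N$, and that

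$$N^{-2}/(2k)\le|\mathbf p^\alpha-\mathbf p^\beta|\le2\qquad(\alpha\ne\beta).\tag{3}$$

For a node $B$ we write $w$, $\mathbf c$ and $e$ for its weight, centroid and excess, and we put $\sigma^2=e/w$. Under either rule the children of $B$ lie on opposite sides of a hyperplane. For the optimal rule this is the perpendicular bisector of $\mathbf c_1$ and $\mathbf c_2$, and

$$\Gamma=w_1w_2\Delta^2/w,\qquad \Delta=|\mathbf c_1-\mathbf c_2|.$$

**Lemma 1.** *There is a number $Q=O(\log N)$, with $Q\ge4d$, such that under either rule every split has gain at least $e/Q$. Every path in the full tree has length $O(\log^2N)$.*

**Proof:** Let $\mathbf v$ be a unit vector, and let $\Gamma_{\mathbf v}$ be the best gain of a threshold split in direction $\mathbf v$. For $t>0$, equation (2) shows that splitting off the set $S=\{\alpha:\mathbf v\cdot(\mathbf p^\alpha-\mathbf c)\ge t\}$ gains at least $w(S)t^2$. The same holds for $-\mathbf v$, so

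$$w\{\alpha:|\mathbf v\cdot(\mathbf p^\alpha-\mathbf c)|\ge t\}\le2\Gamma_{\mathbf v}/t^2.\tag{4}$$

Take $\mathbf v$ to be the leading eigenvector and $t_0=\sigma/\sqrt{2d}$. Integrating (4) gives

$$e/d\le\sum_{\alpha\in B}N^\alpha\big(\mathbf v\cdot(\mathbf p^\alpha-\mathbf c)\big)^2\le wt_0^2+4\Gamma_{\mathbf v}\log(2/t_0).$$

By (3), a node with at least two values has $N^{-4}/(8k^2)\le e\le4N$. Hence $\log(2/t_0)=O(\log N)$. Since $wt_0^2=e/(2d)$, the first claim follows for the PC rule, and therefore for the optimal rule. The excess falls by a factor $1-1/Q$ at each step of a path, which gives the second claim. □

The difficulty is that a split made in one place may cut through bins of the optimal partition elsewhere. The same work must then be repeated in both branches. We show that such repetition can be nested only $d$ deep. Put

$$\gamma=\frac1{8\sqrt d},\qquad\delta=\frac{\gamma^{d+1}}{4(d+1)!}.$$

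*Definition 1.* A *probe* is a pair of distinct points $(\mathbf a,\mathbf b)$. Its *direction* is $(\mathbf a-\mathbf b)/|\mathbf a-\mathbf b|$. Its two *ends* are the closed balls of radius $\delta|\mathbf a-\mathbf b|$ about $\mathbf a$ and $\mathbf b$. A node *meets* the probe if the convex hull of its points meets both ends.

**Lemma 2.** *Let $\mathcal T$ be a set of internal nodes that contains the ancestors of each of its members. Suppose that each $B\in\mathcal T$ is assigned one of $P$ probes, so that*

(i) *$B$ meets its probe;*

(ii) *the direction $\mathbf u$ of that probe and the unit normal $\mathbf v$ of the hyperplane splitting $B$ satisfy $|\mathbf u\cdot\mathbf v|\ge\gamma$;*

(iii) *at most $J$ nodes on any path are assigned the same probe.*

*Then $|\mathcal T|\le\sum_{i=1}^d(JP)^i$.*

**Proof:** For probes $\pi_1,\dots,\pi_i$, let $S(\pi_1,\dots,\pi_i)$ be the set of nodes of $\mathcal T$ that are assigned $\pi_i$ and both of whose children meet each of $\pi_1,\dots,\pi_{i-1}$. Call the sequence *admissible* if $S(\pi_1,\dots,\pi_j)\ne\emptyset$ for every $j\le i$.

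We first show that no admissible sequence has length $d+1$. Given such a sequence, let $\mathbf u_j$ be the direction of $\pi_j$, and let $\mathbf v_j$ be the normal at some node of $S(\pi_1,\dots,\pi_j)$. For $l<j$, each end of $\pi_l$ contains points on both sides of that node's hyperplane, so the hyperplane meets both ends. Hence

$$|\mathbf v_j\cdot\mathbf u_l|\le2\delta\quad(l<j),\qquad|\mathbf v_j\cdot\mathbf u_j|\ge\gamma.$$

All entries of the matrix $(\mathbf v_j\cdot\mathbf u_l)$ have absolute value at most 1. Every term of its determinant, except the diagonal term, contains an entry with $l<j$. The determinant therefore has absolute value at least $\gamma^{d+1}-2\delta(d+1)!>0$. But the matrix has order $d+1$ and rank at most $d$, a contradiction.

Now fix an admissible sequence $\pi_1,\dots,\pi_i$. The nodes of $\mathcal T$ that meet all these probes form a rooted tree, which contains $S(\pi_1,\dots,\pi_i)$. A node with two children in this tree belongs to $S(\pi_1,\dots,\pi_i,\pi)$, where $\pi$ is its own probe. The number of leaves of the tree is one more than the number of such nodes. By (iii),

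$$|S(\pi_1,\dots,\pi_i)|\le J\Big(1+\sum_\pi|S(\pi_1,\dots,\pi_i,\pi)|\Big).$$

The sum vanishes when $i=d$. Since $|\mathcal T|=\sum_\pi|S(\pi)|$, the bound follows by downward induction on $i$. □

We obtain probes by rounding. Suppose that $\mathbf x\ne\mathbf y$ lie in the convex hull of $B$, and that the normal $\mathbf v$ satisfies

$$|\mathbf v\cdot(\mathbf x-\mathbf y)|\ge|\mathbf x-\mathbf y|/(2\sqrt d).\tag{5}$$

Let $\rho$ be the power of two with $\rho\le|\mathbf x-\mathbf y|<2\rho$. Round $\mathbf x$ and $\mathbf y$ to nearest points of the cubic lattice of spacing $\delta\rho/(2\sqrt d)$. Each moves by at most $\delta\rho/4$, so the resulting probe satisfies (i) and (ii). If $\rho$ is given and $\mathbf x$ is confined to a given ball of radius $R\rho$, where $R\ge1$, only $O(R^d)$ probes can result.

We can now state the first main result.

**Theorem 1.** *Consider the Gini index, any table with $k=d+1$ classes, and any $L\ge1$.*

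(i) *Under the optimal rule there is a pruned tree with $O(L^d)$ leaves and excess $O(\min\{L,\log N\})\,e_L$.*

(ii) *Let $0<\varepsilon\le1$. Under the optimal rule or the PC rule, best-first growth reaches excess at most $\varepsilon e_L$ with*
$$O\big(L^d(\varepsilon^{-1}\log N)^{5d^2}\big)$$
*leaves.*

**Proof:** Fix an optimal $L$-way partition, and call its centroids the *reference points*. Let $\mathbf q^\alpha$ be the reference point of the bin containing $\alpha$, and put

$$K(B)=\sum_{\alpha\in B}N^\alpha|\mathbf p^\alpha-\mathbf q^\alpha|^2.$$

The function $K$ is additive, and $K(A)=e_L$.

For (i), put $R=64d^2$. Let $\mathcal T$ consist of the nodes that, together with all their ancestors, have gain $\Gamma>1024R\,K(B)$. We claim that each such node has two reference points, at least $\Delta/4$ apart, within distance $(R+1)\Delta$ of $\mathbf c$.

Assume that $w_2\le w_1$, so that $\Gamma\le w_2\Delta^2$. Applying (4) to $d$ orthogonal directions shows that the points at distance at least $t$ from $\mathbf c$ have weight at most $2d^2\Gamma/t^2$. Hence

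$$\sum_{|\mathbf p^\alpha-\mathbf c|>R\Delta}N^\alpha|\mathbf p^\alpha-\mathbf c|\le\frac{4d^2\Gamma}{R\Delta}\le\frac{w_2\Delta}{16}.$$

Let $h(\mathbf p)$ be the distance from $\mathbf p$ to the bisector. Then $h(\mathbf p)\le|\mathbf p-\mathbf c|+\Delta/2$, and for $j=1,2$,

$$\sum_{\alpha\in B_j}N^\alpha h(\mathbf p^\alpha)=w_j\Delta/2.$$

Points with $h<\Delta/4$ contribute at most $w_j\Delta/4$ to this sum. Points farther than $R\Delta$ from $\mathbf c$ contribute at most $w_j\Delta/8$. The remaining points of $B_j$ have $h\le2R\Delta$, so their weight is at least $w_j/(16R)$. If all of them were at least $\Delta/8$ from their reference points, we would have $K(B)\ge\Gamma/(1024R)$, which is false. So on each side there is a reference point at least $\Delta/8$ from the bisector and within $(R+1)\Delta$ of $\mathbf c$. This proves the claim.

Assign to $B$ the probe obtained by rounding $(\mathbf c_1,\mathbf c_2)$. Its ends lie strictly on opposite sides of the bisector. Neither child meets it, so $J=1$.

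To count the probes we use the well-separated pair decomposition of Callahan and Kosaraju (1995). For any $L$ points in $\mathbb R^d$, it gives a list of $O(L)$ pairs $(\mathbf r,\mathbf r')$ of those points such that any two distinct points $\mathbf q,\mathbf q'$ of the set satisfy

$$|\mathbf q-\mathbf r|,\ |\mathbf q'-\mathbf r'|\le|\mathbf r-\mathbf r'|/4$$

for some listed pair. Apply this to the two reference points in the claim. The listed pair determines $\Delta$ up to a constant factor and confines $\mathbf c_1$ to a ball of radius $O(\Delta)$. Thus $P=O(L)$, and Lemma 2 gives $|\mathcal T|=O(L^d)$.

Split exactly the nodes of $\mathcal T$. Each resulting leaf $B$ has optimal gain $\Gamma=O(K(B))$, so Lemma 1 gives $e(B)=O(\log N)K(B)$. Also, if $C_1,\dots,C_L$ are the optimal bins, then by (1) and (2),

$$e(B)=\sum_\ell e(B\cap C_\ell)+\sum_\ell w(B\cap C_\ell)\,|\mathbf c(B\cap C_\ell)-\mathbf c|^2\le K(B)+L\Gamma.$$

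Summing over the leaves proves (i).

For (ii), let $\mathcal T$ consist of the nodes that, together with all their ancestors, have $e(B)>(\varepsilon/2)K(B)$. For such a node, Markov's inequality gives an $\alpha\in B$ with

$$|\mathbf p^\alpha-\mathbf c|\le2\sigma,\qquad|\mathbf p^\alpha-\mathbf q^\alpha|\le4\sigma/\sqrt\varepsilon.$$

Thus $\mathbf c$ is within $6\sigma/\sqrt\varepsilon$ of a reference point.

Put $\mathbf x=\mathbf c$. We find a point $\mathbf y$ in the convex hull of $B$ that satisfies (5) and has $|\mathbf x-\mathbf y|=\sigma/\sqrt Q$. Under the optimal rule, Lemma 1 and (2) show that one child's centroid is at least this far from $\mathbf c$, and we take $\mathbf y$ on the segment leading to it. Under the PC rule, some point $\mathbf p$ of $B$ has

$$|\mathbf v\cdot(\mathbf p-\mathbf c)|\ge\max\{\sigma,|\mathbf p-\mathbf c|\}/(2\sqrt d),$$

since otherwise the weighted sum of squares in direction $\mathbf v$ would be less than $e/(2d)$. We take $\mathbf y$ on the segment from $\mathbf c$ to $\mathbf p$, which is long enough because $Q\ge4d$.

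Round $(\mathbf x,\mathbf y)$ to a probe. There are $O(\log N)$ possible values of $\rho$, and $\mathbf x$ is within $O(\rho\sqrt{Q/\varepsilon})$ of one of $L$ points. Hence

$$P=O\big(L\,(Q/\varepsilon)^{d/2}\log N\big),\qquad J=O(\log^2N).$$

Splitting the nodes of $\mathcal T$ gives a pruned tree $\mathcal P$ with $m=O((JP)^d)$ leaves and excess $E\le\varepsilon e_L/2$.

It remains to compare best-first growth with $\mathcal P$. While some leaf has excess greater than $E/m$, the next split gains more than $E/(mQ)$, under either convention. The gains of all splits outside $\mathcal P$ sum to at most $E$. After at most $m(1+Q)$ splits, therefore, every leaf has excess at most $E/m$. Each leaf is then either one of the $m-1$ internal nodes of $\mathcal P$ or a subset of a leaf of $\mathcal P$. The total excess is at most $2E\le\varepsilon e_L$. The power of $\log N$ in the number of leaves is $3d+d^2/2+1\le5d^2$, and that of $1/\varepsilon$ is $d^2/2$. □

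*Remark.* The bound $O(L)\,e_L$ in part (i) uses neither (3) nor integrality. It holds for bisecting $k$-means with optimal splits on any finite weighted point set in $\mathbb R^d$.

## 3. Earlier results and the sharpness of the bound

Minimizing Gini impurity is a weighted $k$-means problem (Laber and Murtinho, 2018). Recursive splitting for squared error is also known as greedy tree-structured vector quantization (Riskin and Gray, 1991), and Boley (1998) studied splitting along the principal direction.

Nobel (1997) gave conditions under which the distortion of a greedy tree tends to zero. Dasgupta and Freund (2009) and Verma et al. (2009) bounded its rate of decrease in terms of intrinsic dimension, for variants that also split by distance from the centroid. For entropy, Kartowsky and Tal (2017) showed that greedy *merging* attains the best worst-case rate, $O(L^{-2/(k-1)})$. These results do not compare a tree with the optimal partition of the same data, whose excess may be far below the worst case.

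Comparisons of that kind have been made for Ward's agglomerative method (Großwendt et al., 2019). Wang and Moseley (2020) analyzed bisecting $k$-means for a different objective, defined on the whole hierarchy. We know of no earlier bound of the form of Theorem 1. Lemma 2 is similar in spirit to the fragment counts for binary space partitions of Paterson and Yao (1990), in which, however, the designer chooses the hyperplanes.

The next theorem shows that the exponent $d$ is exact, even if the tree is allowed a much larger excess than the optimal partition.

**Theorem 2.** *Let $k=d+1\ge2$, let $K\ge2$ and $F\ge1$ be integers, and put $L=dK$. There is a $k$-class table with $N\le(FK)^{O(1)}$ for which the following holds. For the Gini index, under the optimal rule or the PC rule, every pruned tree with fewer than $K^d$ leaves has excess greater than $Fe_L$.*

**Proof:** Let $Z=CFK^{d+4}$, where the integer $C$ is sufficiently large in terms of $k$. The constants in $O(\cdot)$ will not depend on $C$. Put

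$$\kappa=K^{d+2}/Z=1/(CFK^2).$$

Let $\mathbf f_t=(1,\dots,1,-t,0,\dots,0)\in\mathbb R^k$, with $t$ ones, for $t=1,\dots,d$. These vectors are orthogonal, and each has coordinate sum zero.

The attribute values are the sequences $(i_1,\dots,i_t)$ with $1\le t\le d$ and entries in $\{1,\dots,K\}$. Such a sequence is given

$$\text{position }\sum_{j\le t}i_jZ^{dj}\mathbf f_j\qquad\text{and weight }W_t=Z^{(2d+1)(d-t)}.$$

To obtain class frequencies, add $dKZ^{d^2}$ to each coordinate of the position and multiply by $W_t$. The class probability vectors are then a scaled translate of the positions, and the $N^\alpha$ are proportional to the weights. So we may work with the positions and weights.

In the orthonormal basis along the $\mathbf f_j$, a sequence has coordinates $x_j=i_j\eta_j$. Here $\eta_j=Z^{dj}|\mathbf f_j|$, and $i_j=0$ beyond the end of the sequence. Put $g_t=W_t\eta_t^2$, so that $g_{t+1}=O(g_t/Z)$. Write $W^\alpha$ for the weight of $\alpha$. There are at most $2K^d$ values, and those with $x_l\ne0$ have weight at most $W_l$. Hence

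$$\sum_{l>t}K\eta_l\sum_\alpha W^\alpha x_l^\alpha=O(\kappa g_t).\tag{6}$$

A *block of type $t$* consists of all values that have a given prefix of length $t-1$ and whose entry $i_t$ lies in a given interval of $\{0,\dots,K\}$ with at least two elements. The entry $0$ denotes the prefix itself, and is excluded when $t=1$. The root is a block. Call the members of length at most $t$ *leaders*, and the others *followers*. The leader of a follower is its truncation to length $t$.

We claim that every optimal split of a block is a threshold on $i_t$. Any such threshold gains at least $g_t/2$. By (6), the centroid $\mathbf c'$ of any bin containing a leader satisfies

$$\sum_{l>t}K\eta_lc'_l=O(\kappa\eta_t^2).\tag{7}$$

A follower of length $u$ is therefore within $O(K\eta_u)$ of $\mathbf c'$. If the other bin contained only followers, taking $\mathbf c'$ as a trial center for the block would bound the gain by $O(\kappa g_t)$. So both bins contain leaders. By (7), the affine function

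$$\phi(\mathbf p)=|\mathbf p-\mathbf c_2|^2-|\mathbf p-\mathbf c_1|^2$$

differs by $O(\kappa\eta_t^2)$ between a follower and its leader.

The followers have total weight at most $W_t$, so a bin not containing the prefix has weight at most $2KW_t$. Since the gain is at least $g_t/2$, this gives $\Delta^2\ge\eta_t^2/(4K)$.

Let $\mathbf p$ be a leader of length $t$, say in the first bin. If it is alone there, then $\phi(\mathbf p)=\Delta^2$. Otherwise, moving it to the second bin cannot reduce the excess. This is the transfer criterion of Hartigan (1975):

$$\frac{w_2}{w_2+W_t}|\mathbf p-\mathbf c_2|^2\ge\frac{w_1}{w_1-W_t}|\mathbf p-\mathbf c_1|^2.$$

One of $w_1,w_2$ is at most $2KW_t$, so $|\mathbf p-\mathbf c_2|^2\ge(1+1/(2K))|\mathbf p-\mathbf c_1|^2$. In particular $|\mathbf p-\mathbf c_2|\ge\Delta/2$. In either case,

$$\phi(\mathbf p)\ge\frac{\Delta^2}{4(2K+1)}\ge\frac{\eta_t^2}{48K^2}.$$

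For large $C$ this exceeds the change in $\phi$ between a leader and its followers. By the nearest centroid condition, every follower goes with its leader. The leaders are collinear, so the claim follows.

The PC rule also makes an optimal split of each block. Let $\lambda\ge g_t/2$ be the leading eigenvalue of $\sum_\alpha W^\alpha(\mathbf x^\alpha-\mathbf c)(\mathbf x^\alpha-\mathbf c)^{\mathrm T}$, with unit eigenvector $\mathbf v$. Then $v_l=0$ for $l<t$. Put $s=\sum_{l>t}K\eta_l|v_l|$. We have

$$\lambda v_l=\sum_\alpha W^\alpha x_l^\alpha\,\mathbf v\cdot(\mathbf x^\alpha-\mathbf c),\qquad|\mathbf v\cdot(\mathbf x^\alpha-\mathbf c)|\le K\eta_t+s.$$

By (6), $s=O(\kappa)(K\eta_t+s)$. For large $C$ it follows that $s\le\eta_t/4$, and hence $|v_t|\ge1/2$. The scores therefore order the values by $i_t$, and an optimal split is among those that the rule examines.

By induction, every node is a block or a single value. There are $K^d$ values of length $d$, so a tree with fewer leaves has a leaf containing two of them. That leaf is a block, and it contains two values of length $d$ that differ only in $i_d$. Its excess is at least $g_d/2$.

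On the other hand, group the values by their length and last entry. This gives $L$ bins with total excess

$$O\Big(K^d\sum_{t\ge2}W_t(K\eta_{t-1})^2\Big)=O(\kappa g_d),$$

which is less than $g_d/(2F)$ for large $C$. □

*Remark.* Take $F=K$, and compare Theorem 1(i). Under the optimal rule, the worst-case ratio of the best pruned tree's excess to $e_L$ falls from at least a power of $N$ to $O(\log N)$. It does so as the number of leaves passes between two constant multiples of $L^{k-1}$.

## 4. An exponential lower bound for entropy

Lemma 2 relies on a single notion of orthogonality that is valid throughout the class probability space. Entropy provides none. Its splitting hyperplanes depend on logarithms of class probabilities, so a class too rare to affect the impurity can still decide where a value is sent. We use two rare classes to duplicate all the remaining work at every stage.

**Theorem 3.** *Let $T\ge1$ and $F\ge1$ be integers, and put $L=2T$. There is a four-class table with $2^{T+1}-2$ values and $\log N=O(T^3+T^2\log F)$ for which the following holds. For entropy, under the optimal rule, every pruned tree with fewer than $2^{L/2}$ leaves has excess greater than $Fe_L$.*

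**Proof:** Let $Z=CF\,200^T$, where $C$ is a sufficiently large absolute integer. The constants in $O(\cdot)$ will not depend on $C$. Put $\theta=2^T/Z\le100^{-T}/C$. For $t=1,\dots,T$ define

$$x_t=Z^{-(T+1)(T+1-t)},\qquad g_t=Z^{2T+1-t},\qquad a_t=g_t/x_t^2,\qquad b_t=g_t/Z^T.$$

The attribute values are the strings $s\in\{-1,+1\}^t$ with $1\le t\le T$. Put

$$\xi_s=(4+s_t)x_t,\qquad y_s=\tfrac12+\sum_{i\le t}s_i10^{-i},$$

$$\mathbf n^s=\big(a_t(\tfrac12+\xi_s),\ a_t(\tfrac12-\xi_s),\ b_ty_s,\ b_t(1-y_s)\big).$$

These frequencies are positive integers, and $\log N=O(T^2\log Z)$, as required.

Describe a probability vector by parameters $(\mu,\xi,y)$, writing it as

$$\big((1-\mu)(\tfrac12+\xi),\ (1-\mu)(\tfrac12-\xi),\ \mu y,\ \mu(1-y)\big).$$

A value of length $t$ has $\mu=\mu_t=b_t/(a_t+b_t)$, which increases with $t$ and is at most $x_t^2$. Let $\mathrm{kl}(p,q)$ denote the divergence between $(p,1-p)$ and $(q,1-q)$. The *cost* $N^sD(\mathbf p^s,\mathbf q)$ of a value $s$ of length $j$, at the center $\mathbf q$ with parameters $(\mu,\xi,y)$, is

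$$(a_j+b_j)\,\mathrm{kl}(\mu_j,\mu)+a_j\,\mathrm{kl}(\tfrac12+\xi_s,\tfrac12+\xi)+b_j\,\mathrm{kl}(y_s,y).\tag{8}$$

All arguments that will occur in the last two terms lie in $[7/18,11/18]$. On this interval, Pinsker's inequality and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give

$$2(p-q)^2\le\mathrm{kl}(p,q)\le5(p-q)^2.\tag{9}$$

**Lemma 3.**

(i) *A value of length $j>t$ costs $O(g_j)$ at any center with $\mu=\mu_t$, $0\le\xi\le5x_t$ and $y\in[7/18,11/18]$.*

(ii) *If the shortest members of a set have length $t$, its centroid has $\mu=(1+O(\theta))\mu_t$ and $\xi=O(x_t)$. Its parameter $y$ is within $O(\theta)$ of the mean of $y_s$ over those members.*

(iii) *Let two centroids have parameters $(\mu,\xi,y)$ and $(\mu',\xi',y')$, with $\mu,\mu'=O(\mu_t)$ and $\xi,\xi'=O(x_t)$. For a value $s$ of length $j>t$, the cost at the first minus the cost at the second is*

$$b_j\big\{\log(\mu'/\mu)+\mathrm{kl}(y_s,y)-\mathrm{kl}(y_s,y')+O(1/Z)\big\}.\tag{10}$$

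**Proof:** For (i), the last two terms of (8) are $O(a_jx_j^2+b_j)=O(g_j)$. Since $\mu_j\ge\mu_t$, the first term is at most

$$b_j\log(\mu_j/\mu_t)\le2b_j\log(x_j/x_t)=O(g_jZ^{-T}T^2\log Z)=O(g_j).$$

For (ii), each of $a_t$, $b_t$ and $a_tx_t$ falls by a factor of at least $Z$ when $t$ increases by one. There are fewer than $2^{T+1}$ values. The longer members therefore change the totals $\sum a$, $\sum b$, $\sum a\xi$ and $\sum by$ by factors $1+O(\theta)$.

For (iii), expand (8). Besides the terms displayed in (10), we obtain

$$a_j\log\frac{1-\mu'}{1-\mu}=O(a_jx_t^2)$$

and the difference between the two middle terms. Since $\partial\,\mathrm{kl}(p,q)/\partial q=(q-p)/(q(1-q))$, that difference is $O(a_jx_jx_t)$. Finally,

$$a_jx_t^2\le a_jx_jx_t=g_jx_t/x_j\le g_jZ^{-T-1}=b_j/Z.$$

This proves Lemma 3.

We now determine the full tree. For a string $z$, possibly empty, let $U_z$ be the set of values that properly extend $z$. For nonempty $z$, let $V_z=\{z\}\cup U_z$. The root is $U_\emptyset$. Suppose that $z$ has length $t-1<T$, and write $z^+$ and $z^-$ for its two extensions of length $t$.

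*The only optimal split of $U_z$ is into $V_{z^+}$ and $V_{z^-}$.* Use the points of $z^+$ and $z^-$ as trial centers. By Lemma 3(i), this split has excess $O(\theta g_t)$. By (8) and (9), a bin containing both $z^+$ and $z^-$ has excess at least

$$\min_\xi\ 2a_t\{(3x_t-\xi)^2+(5x_t-\xi)^2\}=4g_t.\tag{11}$$

An optimal split therefore separates $z^+$ from $z^-$. By Lemma 3(ii), its two centroids have $\log(\mu'/\mu)=O(\theta)$. Their $y$ parameters are within $O(\theta)\le10^{-t}/9$ of $y_{z^+}$ and $y_{z^-}$, respectively.

Let $s$ properly extend $z^+$. Then

$$|y_s-y_{z^+}|\le\tfrac19\,10^{-t},\qquad|y_s-y_{z^-}|\ge\tfrac{17}9\,10^{-t}.$$

If $s$ has length $j$, then by (9) and (10) its cost at the centroid of the bin of $z^-$ exceeds its cost at the other centroid by at least

$$b_j\Big\{\Big(2\big(\tfrac{16}9\big)^2-5\big(\tfrac29\big)^2\Big)100^{-t}-O(\theta)\Big\}>0.$$

The nearest centroid condition puts $s$ with $z^+$. The same argument applies to the extensions of $z^-$.

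*If $z$ is nonempty, the only optimal split of $V_z$ is into $\{z\}$ and $U_z$.* Use $(\mu_t,4x_t,y_z)$ as a trial center for $U_z$. By (8), (9) and Lemma 3(i), this split has excess at most

$$10g_t+2b_t+O(\theta g_t)\le11g_t.$$

A bin containing $z$ and either $z^+$ or $z^-$ has excess at least

$$2\,\frac{a_{t-1}a_t}{a_{t-1}+a_t}\,(3x_t-5x_{t-1})^2\ge17g_t.$$

An optimal split therefore has $z$ in one bin and both $z^+$ and $z^-$ in the other. Take their centroids in this order. By Lemma 3(ii),

$$\mu'/\mu=(1+O(\theta))\mu_t/\mu_{t-1}\ge Z.$$

The remaining terms inside the braces in (10) are bounded, so (10) is positive for every longer value. All such values go with $z^+$ and $z^-$.

It follows that every node with at least two values has the form $U_z$ or $V_z$, with $z$ of length less than $T$. Such a node contains two strings of length $T$ that differ only in their last entry. By (11), its excess is at least $4g_T$. A pruned tree with fewer than $2^T$ leaves has a leaf of this kind.

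Finally, group the values by their length and last entry. This gives $2T=L$ bins, and within each bin $\mu$ and $\xi$ are constant. Trial centers with $y=1/2$ give

$$e_L\le2^{T+1}\cdot\tfrac5{81}\,b_1\le\theta g_T<4g_T/F,$$

because $b_1=g_T/Z$. □

*Remark.* Theorem 2 with $K=2$ also gives $2^{L/2}$ leaves, but it uses $L/2+1$ classes. For entropy, four classes produce this growth for every even $L$.

## 5. A new splitting rule for entropy

The growth in Theorem 3 can be avoided by choosing the splits in a Euclidean geometry that approximates entropy. Chaudhuri and McGregor (2008) used Hellinger distance for a similar purpose in clustering. Lemma 4 below is the standard comparison between the two measures, with a projection added to save one dimension.

Let $\Pi$ be the orthogonal projection onto the vectors with coordinate sum zero, and put

$$\mathbf z^\alpha=\Pi\big(\sqrt{p_1^\alpha},\dots,\sqrt{p_k^\alpha}\big).$$

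Let $V(B)$ be the weighted sum of squared distances of the points $\mathbf z^\alpha$, $\alpha\in B$, from their weighted mean. The *root PC rule* is the PC rule for these points, with $V$ used to choose both the threshold and the order of growth. Like the original rule, it requires one eigenvector computation, one sort and one scan at each node.

**Lemma 4.** *The entropy excess of every set satisfies $V(B)\le e(B)\le O(\log N)\,V(B)$.*

**Proof:** Put $\varphi(t)=t\log t-t+1$. The ratio $\varphi(t)/(\sqrt t-1)^2$ is at least 1, is bounded for $0\le t\le4$, and is $O(\log t)$ for $t\ge4$. Omitting classes absent from $B$, we have

$$D(\mathbf p^\alpha,\mathbf c)=\sum_ic_i\,\varphi(p_i^\alpha/c_i),\qquad p_i^\alpha/c_i\le N.$$

Hence $Y\le e(B)\le O(\log N)\,Y$, where $Y=\sum_{\alpha\in B}N^\alpha|\sqrt{\mathbf p^\alpha}-\sqrt{\mathbf c}|^2$. Taking $\Pi\sqrt{\mathbf c}$ as a trial center gives $V(B)\le Y$.

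Let $\mathbf m$ be the weighted mean of the vectors $\sqrt{\mathbf p^\alpha}$, and let $Y_0$ be their weighted sum of squares about $\mathbf m$. Since $0\le m_i\le\sqrt{c_i}$,

$$Y=2w\sum_i\sqrt{c_i}\,(\sqrt{c_i}-m_i)\le2w\sum_i(c_i-m_i^2)=2Y_0.$$

If $\mathbf x$ and $\mathbf x'$ are nonnegative unit vectors, then $\mathbf x-\mathbf x'$ is orthogonal to $\mathbf x+\mathbf x'$. The angle between $\mathbf x+\mathbf x'$ and $(1,\dots,1)$ has cosine at least $1/\sqrt k$. Therefore

$$|\Pi(\mathbf x-\mathbf x')|\ge|\mathbf x-\mathbf x'|/\sqrt k.\tag{12}$$

Expressing $Y_0$ and $V(B)$ as sums over pairs of points now gives $Y_0\le kV(B)$. □

**Theorem 4.** *Consider entropy, any table with $k=d+1$ classes, any $L\ge1$ and any $0<\varepsilon\le1$. Best-first growth under the root PC rule reaches entropy excess at most $\varepsilon e_L$ with*

$$O\big(L^d(\varepsilon^{-1}\log N)^{10d^2}\big)$$

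*leaves.*

**Proof:** The points $\mathbf z^\alpha$ lie in a $d$-dimensional space. Distinct probability vectors differ by at least $N^{-2}$ in some coordinate, so (12) shows that the points satisfy (3). By Lemma 4, their optimal $L$-way sum of squares is at most $e_L$. Apply Theorem 1(ii) to these points, with $\varepsilon$ replaced by $\varepsilon/(C\log N)$ for a sufficiently large $C$ depending on $k$. The upper bound in Lemma 4, summed over the leaves, gives the result. □

*Remark.* On the tables of Theorem 3 with $F=1$, the root PC rule matches the optimal $L$-way entropy with $L^{O(1)}$ leaves. The optimal rule needs at least $2^{L/2}$ leaves, however its tree is pruned.

## 6. An example

The square roots in Theorem 4 cannot simply be omitted. Take three classes and integers $K\ge2$ and $M\ge4K$. For $j=1,\dots,K$ and $s=0,1$, let

$$\mathbf n^{j,s}=(M+2j-s,\ M-2j-s,\ 2s).$$

The two values with the same $j$ form a *pair*. Consider a node consisting of at least two complete pairs. Its covariance matrix has eigenvectors $(1,-1,0)$ and $(-1,-1,2)$. The variance along the first is at least $1/(2M^2)$, and along the second it is $3/(8M^2)$. Both members of a pair therefore receive the same principal component score. The PC rule does not separate a pair until that pair is alone in its node.

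Every pruned tree with fewer than $2K$ leaves thus has a leaf containing a complete pair. The third class alone contributes $2\log2$ to the entropy excess of that pair. The two-way partition according to $s$, however, has entropy excess $O(K^3/M)$.

If $M$ is a large constant multiple of $K^3$, then $N=\Theta(K^4)$. The unmodified PC rule then needs $\Omega(N^{1/4})$ leaves to match a single optimal entropy split. This is consistent with the experiments of Coppersmith et al. (1999), in which their heuristic missed the optimum more often for entropy than for the Gini index.

## 7. Conclusions

We have compared recursive binary splitting of one nominal attribute with its optimal multiway partition, for a fixed number of classes. For the Gini index, the worst-case number of leaves is $L^{k-1}$ up to powers of $\log N$, for optimal splits and for the PC heuristic alike. In this sense optimality at the individual nodes is unnecessary. For entropy it can be harmful: optimal splits may need exponentially many leaves on tables where the root PC rule needs polynomially many.

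These are worst-case results. The constructions in Sections 3 and 4 use very unequal frequencies, and the approximation factors refer to excess rather than total impurity. We have not tried to minimize the powers of $\log N$. We do not know whether optimal entropy splits satisfy a bound polynomial in $L$ and $\log N$ when there are three classes.
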